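# Contextual Combinatorial Bandits with Volatile Arms: When Does a Larger Budget Reduce Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how regret depends on the budget in contextual combinatorial bandits with volatile arms and submodular rewards. A learner who selects $B$ arms per round collects $B$ observations, while diminishing returns limit the reward at stake. We ask whether this makes regret fall as $B$ grows, even when the supply of arms is unlimited. For three classes of rewards we determine the minimax regret, up to one logarithmic factor, jointly in $B$ and the horizon $T$. Let mean qualities be $\alpha$-Hölder in $D$ dimensions. For general submodular rewards of fixed scale, the budget does not help. For gross substitutes rewards of fixed scale, it helps once $B$ exceeds $T^{\frac{\alpha}{2\alpha+D}}$, and over a polynomial range of budgets the regret is $\tilde\Theta(B^{-\frac{\alpha}{3\alpha+D}}T^{\frac{2\alpha+D}{3\alpha+D}})$. A forced-selection rule attains this rate, whereas no algorithm that maximizes the reward at positive per-arm indices can. For the Dixit–Stiglitz reward with exponent $p$, the long-horizon regret decreases with the budget exactly when $p>2+D/\alpha$.

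## 1 Introduction

In a combinatorial bandit, a learner repeatedly selects a set of arms and receives a noisy observation of each selected arm's quality. In crowdsourcing, the arms are workers who come and go, their qualities must be predicted from contexts, and two workers on the same task are partly redundant. Chen, Xu and Lu [1] combined these features in one model. Their algorithm CC-MAB first selects under-explored arms and then fills the budget greedily. The leading term of its regret bound is $\tilde O(BT^{\frac{2\alpha+D}{3\alpha+D}})$.

This bound grows with $B$, but the regret measured in [1, Figure 5] falls with $B$. The authors attribute the fall to the cap on the number of arriving arms, which leaves few arms to miss when the budget is large. There is a second possible mechanism, which needs no cap. The number of observations grows linearly in $B$, while a submodular reward may grow much more slowly. Can diminishing returns alone turn a larger budget into a smaller regret?

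The answer depends on the kind of diminishing returns. Put $d=D/\alpha$, and let $V$ be the scale of one round's reward. Up to a factor $\log(eBT)$, the minimax regret is of order $VT\Psi$, with $\Psi$ as follows.

| Reward class | $\Psi$ |
|---|---|
| Monotone submodular | $T^{-\frac1{d+2}}$ |
| Gross substitutes | $\min\{T^{-\frac1{d+2}},(BT)^{-\frac1{d+3}}\}+T^{-\frac1d}$ |
| Dixit–Stiglitz, fixed $p$, with $2\le G\le B$ businesses | $(BT)^{-\frac1{d+2}}+T^{-\frac1d}+(G/B)^{\frac1p}(GT)^{-\frac1{d+1}}$ |

Our contributions are the following. (i) We give an efficient algorithm that attains the gross substitutes rate. Over a polynomial range of budgets, this rate has the horizon exponent of CC-MAB. (ii) We show that index-based algorithms are polynomially worse in that range, and that no algorithm benefits from the budget on general submodular rewards. (iii) We determine the rate for the Dixit–Stiglitz reward used in [1]. All our lower bounds hold even when unselected arms are observed.

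### 1.1 Difference from Existing Regret Bounds

***Volatile arms***: Nika, Elahi and Tekin [2] improved on CC-MAB using optimism and adaptive discretization. For Lipschitz means their bound is $\tilde O(BT^{(\bar D+1)/(\bar D+2)+\epsilon})$, where $\bar D\le D$ depends on the instance. Their Gaussian process bounds [3] also grow with the budget. The exponent $(d+1)/(d+2)$ is the usual optimal one for a fixed budget [4]. We show when large budgets allow smaller regret.

***Dependence on the budget***: For additive rewards, the ratio of regret to reward scale is known to improve with the budget [5]. In that case each arm carries a small share of the reward. For nonlinear rewards, variance-sensitive algorithms remove the polynomial growth in $B$ [6, 7]. Their bounds are governed by the smoothness of the reward, and they do not shrink if one arm can carry a constant share. The matching lower bounds in [8] use specially restricted families of feasible sets. Our improvements come from the freedom to select any $B$ arms.

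***Gross substitutes and robust selection***: Oki and Sakaue [9] learn a fixed gross substitutes function from noisy values of sets, which is a different feedback model. Our balance between extra observations and their cost resembles that in bandits with paid observations [10]. We also need a set that remains good when arms of unknown value are added to it. Dütting et al. [11] introduced this requirement, called addition robustness, for submodular maximization with limited recourse.

Section 2 states the model. Section 3 presents the algorithm and the results for the first two classes. Section 4 treats the crowdsourcing reward, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

In round $t=1,\dots,T$, a finite set $\mathcal M^t$ of arms arrives, with contexts $x_m^t\in\mathcal X=[0,1]^D$ and a reward function $u_t$. All of these are revealed and may depend on the past. The number of arms is unrestricted, and arms may share a context.

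The learner selects $S^t\subseteq\mathcal M^t$ with $|S^t|\le B$ and observes $r_m^t\in[0,1]$ for each $m\in S^t$. Given the past and the selection, these observations are independent with means $\mu(x_m^t)$. The function $\mu:\mathcal X\to[0,1]$ is unknown.

A reward function assigns a value $u(v,S)$ to a quality vector $v\in[0,1]^{\mathcal M}$ and a set $S$. We call it a *submodular reward of scale $V$* if:

- $u(v,\cdot)$ is monotone and submodular, with $u(v,\emptyset)=0$;
- $u(v,S)$ is nondecreasing in $v$ and depends only on the coordinates in $S$;
- for $|S|\le B$, we have $u(v,S)\le V$ and $|u(v,S)-u(v',S)|\le V\max_{m\in S}|v_m-v'_m|$.

Writing $\mu^t=(\mu(x^t_m))_m$, we define the regret by
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{|S|\le B}u_t(\mu^t,S)-u_t(\mu^t,S^t)\Big].$$
Thus the reward is evaluated at the mean qualities, as in problem (3) of [1]. For nonlinear $u$, this need not equal the expected reward at the observed qualities. Our benchmark is the exact optimum. The upper bounds therefore also apply to the $(1-1/e)$-regret, while the lower bounds concern the exact regret only.

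A set function $f$ satisfies *gross substitutes* [12] if the following holds. Whenever a set maximizes value minus price and some prices then rise, some new maximizer retains all members of that set whose prices did not change. A *gross substitutes reward* is a submodular reward for which every $u(v,\cdot)$ has this property. Examples include additive rewards, the best selected quality, and nonnegative weighted sums of these over disjoint groups. Another is the value of the best assignment of selected workers to tasks.

**Lemma 1.** *Let $f$ satisfy gross substitutes.*

*(a) On any subset of the ground set, $k$ greedy steps from the empty set produce a best $k$-element subset.*

*(b) If $|A|=|O|$ and $m\in O\setminus A$, then some $m'\in A\setminus O$ satisfies*
$$f(A)+f(O)\le f(A+m-m')+f(O-m+m').$$

These facts are known. See [13] for (a) and [14, 15] for (b).

## 3 Insured CC-MAB

Suppose that two arms are substitutes and the learner cannot tell which is better. Selecting both removes the risk at the cost of one slot, and by submodularity a slot can be freed for at most $V/B$. This insurance becomes cheap when the budget is large. Our algorithm buys it for every arm that is uncertain enough to justify the cost.

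### 3.1 Algorithm Structure

Estimation uses hierarchical partitions, as in [2], and Bernstein intervals, as in [6]. Let $L$ and $\alpha$ be the smoothness parameters of Assumption 1 below. At level $j$, partition $\mathcal X$ into cubes of side $2^{-j}$, and put $b_j=LD^{\alpha/2}2^{-j\alpha}$. Keep the levels $0,\dots,J$, where $J$ is the first level with $b_J\le1/(8BT)$. Let $N$ be the total number of cubes, and let $\Lambda=\log(2N(BT)^2)$.

A level-$j$ cube $Q$ with $n\ge1$ past observations and sample mean $\hat r$ has the interval
$$I_Q=\Big\{y\in[0,1]:\ |y-\hat r|\le\sqrt{2y\Lambda/n}+2\Lambda/n+2b_j\Big\}.\tag{1}$$
If $n=0$, put $I_Q=[0,1]$. For an arm $m$, intersect the intervals of all cubes containing its context. The *index* $U_m$ is the upper endpoint of this intersection, and the *width* $w_m$ is its length. If the intersection is empty, put $U_m=1$ and $w_m=0$. We always have $U_m>0$, because an interval (1) that contains $0$ also contains all small positive numbers.

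---
**Algorithm 1** Insured CC-MAB with tolerance $\kappa\in(0,1]$

In each round $t$:

1. If $|\mathcal M^t|\le B$, select every arm and go to step 5.
2. Sort the widths as $w_{(1)}\ge w_{(2)}\ge\cdots$. Let $q$ be the least integer $q\ge0$ with $w_{(q+1)}\le\kappa+q/B$.
3. Let $W$ consist of the $q$ widest arms. ▷ *Insurance*
4. Let $A$ maximize $u_t(U,\cdot)$ over the $(B-q)$-element subsets of $\mathcal M^t\setminus W$. Select $W\cup A$. ▷ *Exploitation*
5. Observe the selected arms and update their cubes.

---

Since widths are at most one, $q\le B$. With $\kappa=1$ we always have $q=0$, which gives ordinary optimism.

The selection rule differs from CC-MAB in two ways. First, the threshold for insuring an arm rises as slots are used. Second, step 4 ignores $W$, whereas CC-MAB computes marginal gains given the under-explored arms. Ignoring $W$ prevents an uncertain arm from displacing its own substitute.

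### 3.2 Parameter Design and Regret Analysis

**Assumption 1** (Hölder Condition). *For known $L>0$ and $\alpha\in(0,1]$, we have $|\mu(x)-\mu(x')|\le L\|x-x'\|^\alpha$ for all $x,x'\in\mathcal X$.*

Throughout, $d=D/\alpha\ge1$ and $\ell=\log(eBT)$. The positive constants $c,C$ depend only on $D,\alpha,L$, and also on $p$ for Dixit–Stiglitz rewards. Define
$$\Psi_{\rm GS}=\min\{T^{-\frac1{d+2}},(BT)^{-\frac1{d+3}}\}+T^{-\frac1d}.$$

**Theorem 1** (Regret Upper Bound). *Let Assumption 1 hold, and let the rewards have scale $V$.*

*(a) For submodular rewards and $\kappa=1$, we have $R(T)\le C\ell\,VT^{\frac{d+1}{d+2}}$.*

*(b) For gross substitutes rewards and $\kappa=\max\{(BT)^{-\frac1{d+3}},T^{-\frac1d}\}$, we have $R(T)\le C\ell\,VT\kappa$.*

*Hence the better of these two choices gives $R(T)\le C\ell\,VT\Psi_{\rm GS}$ for gross substitutes rewards.*

*Proof.* Given in Appendix A. □

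Part (a) is the standard optimism argument, included for comparison. Call an algorithm *index-based* if in each round it selects a maximizer of $u_t(v,\cdot)$ over $|S|\le B$, for some strictly positive vector $v$ of its choice. This covers upper confidence bound and posterior sampling rules that pass positive per-arm values to an exact oracle.

**Theorem 2** (Regret Lower Bound). *For all $B,T\ge1$ and $V>0$, each of the following holds on some instance of scale $V$ satisfying Assumption 1, even if every arriving arm is observed after the selection.*

*(a) Every algorithm has $R(T)\ge cVT^{\frac{d+1}{d+2}}$ for submodular rewards.*

*(b) Every algorithm has $R(T)\ge cVT\Psi_{\rm GS}$ for gross substitutes rewards.*

*(c) Every index-based algorithm has $R(T)\ge cVT^{\frac{d+1}{d+2}}$ for gross substitutes rewards.*

*Proof.* Given in Appendix B. □

**Corollary 1.** *If $T^{\frac1{d+2}}\le B\le T^{\frac3d}$, the minimax regret for gross substitutes rewards of scale $V$ is*
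$$\tilde\Theta\Big(VB^{-\frac{\alpha}{3\alpha+D}}\,T^{\frac{2\alpha+D}{3\alpha+D}}\Big).$$
*The worst-case regret of every index-based algorithm is larger by a factor of at least $c\,\ell^{-1}(BT^{-\frac1{d+2}})^{\frac1{d+3}}$.*

The exponent $\frac{2\alpha+D}{3\alpha+D}$ usually signals wasteful exploration. Here it persists under full observation, because it measures the cost of insurance.

Theorem 2(a) shows the limit of this idea. Under general submodularity, the quality of one arm can determine the best use of the entire remaining budget, so a few extra slots cannot insure against it. The term $T^{-1/d}$ has a separate cause: each round may bring contexts far from all earlier ones.

### 3.3 Complexity Analysis

An index requires $O(\ell)$ cubes, and only visited cubes need to be stored. For gross substitutes rewards, Lemma 1(a) implements step 4 with $O(B|\mathcal M^t|)$ reward evaluations. Greedy selection is also exact for the reward in the next section, by Lemma 6 with $v=U$. For general submodular rewards, Theorem 1(a) is a statistical guarantee only.

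## 4 The Crowdsourcing Reward

### 4.1 Setting

In the application of [1], the arriving arms are partitioned among businesses $\mathcal G_1,\dots,\mathcal G_G$, some of which may be empty. The reward is the Dixit–Stiglitz function
$$u(v,S)=\sum_{i=1}^G\Big(\sum_{m\in S\cap\mathcal G_i}v_m^p\Big)^{1/p},\qquad 1\le p<\infty.\tag{2}$$
For $G\le B$ its scale is $V=G^{1-1/p}B^{1/p}$. For $p=1$ it is additive. For $p>1$ it need not satisfy gross substitutes. Indeed, if four arms of one business have $v_m^p$ proportional to $1,2,3,4$, then $A=\{1,4\}$ and $O=\{2,3\}$ violate Lemma 1(b).

### 4.2 Results and Discussions

**Theorem 3** (Dixit–Stiglitz Regret). *Fix $p\in[1,\infty)$, let $2\le G\le B$ and $T\ge1$, and put*
$$H=G^{1-\frac1p}B^{\frac1p-\frac1{d+2}}\,T^{\frac{d+1}{d+2}}+G^{1-\frac1p}B^{\frac1p}\,T^{1-\frac1d}+(GT)^{\frac d{d+1}}.$$
*Under Assumption 1, Algorithm 1 with $\kappa=1$ and greedy selection has $R(T)\le C\ell H$. Every algorithm has $R(T)\ge cH$ on some instance, even if every arriving arm is observed after the selection.*

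*Proof.* Given in Appendix C. □

For long horizons the first term dominates, and it decreases in $B$ exactly when $p>2+D/\alpha$. With two context dimensions, as in the experiment of [1], and Lipschitz means, the threshold is $p=4$. Above it, a larger budget raises the maximum reward and lowers the absolute regret.

The third term is a floor that no budget removes. A single review can determine how many further reviews its business should receive, and it supplies only one observation per round. The floor can be reached: for $G=2$, $p\ge2d+2$ and $B\asymp T^{p/(d(d+1))}$, the minimax regret is $\tilde\Theta(T^{d/(d+1)})$.

## 5 Conclusion

We determined how the budget affects the minimax regret for three classes of rewards with diminishing returns. It gives no benefit for general submodular rewards, a benefit through insurance for gross substitutes, and a long-horizon decrease for the Dixit–Stiglitz reward exactly when $p>2+D/\alpha$. The exact logarithmic factors remain open, as does the Dixit–Stiglitz rate when $p$ grows with the horizon.

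# A Proof of Theorem 1

For a cube $Q$, let $a_Q=\sup_{x\in Q}\mu(x)$. The *good event* is that $\mu(x)\in I_Q$ in every round, for every cube $Q$ and every $x\in Q$. On this event, $U_m-w_m\le\mu_m^t\le U_m$ for every arm.

**Lemma 2** (Confidence). *The good event has probability at least $1-1/(BT)$.*

*Proof of Lemma 2.* We use the martingale Bernstein inequality [16]. A martingale starting at zero, with increments bounded by $1$ and predictable variation at most $\sigma^2$, ends above $\sqrt{2\sigma^2\Lambda}+\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$.

Apply it to the centered sum of the first $n$ observations in $Q$, or of all of them if there are fewer. Its predictable variation is at most $na_Q$. Take a union bound over the $N$ cubes and all $n\le BT$. With the stated probability, every visited level-$j$ cube and every $x\in Q$ satisfy
$$|\hat r-\mu(x)|\le\sqrt{2a_Q\Lambda/n}+\Lambda/n+b_j.$$
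Since $a_Q\le\mu(x)+b_j$ and $\sqrt{2b_j\Lambda/n}\le b_j+\Lambda/n$, this gives $\mu(x)\in I_Q$. □

The complement of the good event contributes at most $V/B$ to the regret, which all our bounds absorb. From now on the upper-bound proofs work on the good event.

We next count selections of wide arms. A few rounds must be set aside, because a cube can receive many observations before its interval is updated.

**Lemma 3** (Counting). *For every selection rule and every $\eta\in[1/(BT),1]$, there is a set $\mathcal E(\eta)$ of at most $C\eta^{-d}$ rounds such that*
$$\sum_{t\notin\mathcal E(\eta)}\ \sum_{m\in S^t:\,w_m>\eta}\frac1{U_m}\le C\ell\,\eta^{-d-2}.$$
*Since $U_m\le1$, the same bound holds for the number of terms.*

*Proof of Lemma 3.* Take the first level $j$ with $b_j\le\eta/8$. It has at most $C\eta^{-d}$ cubes. Suppose an arm with width $w>\eta$ and index $U$ lies in a level-$j$ cube $Q$ with $n\ge1$ observations. By (1),
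$$w/2\le2\sqrt{2U\Lambda/n}+4\Lambda/n.$$
One of the two terms is at least $w/4$. Using $w\le U\le a_Q+w$, we obtain
$$n\le\frac{128\Lambda U}{w^2}<n_Q:=\frac{128\Lambda(a_Q+\eta)}{\eta^2}.$$
The inequality $n<n_Q$ also holds when $n=0$. Moreover, $U\ge\max\{\eta,a_Q-\eta/8\}\ge(a_Q+\eta)/3$.

Let $\mathcal E(\eta)$ contain, for each level-$j$ cube, the round in which its count first reaches or exceeds $n_Q$, if there is one. Outside these rounds, fewer than $n_Q$ arms of width above $\eta$ are selected in $Q$. They contribute at most $384\Lambda/\eta^2$. Summing over cubes and using $\Lambda\le C\ell$ completes the proof. □

The last ingredient is a cardinality form of the substitution property.

**Lemma 4** (Insurance). *Let $f$ be monotone, submodular and gross substitutes on $\mathcal M$, with $f(\emptyset)=0$ and $|\mathcal M|>B$. Let $|W|=q\le B$, and let $A$ be a best $(B-q)$-element subset of $\mathcal M\setminus W$. Then*
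$$f(W\cup A)\ge(1-q/B)\max_{|S|\le B}f(S).$$

*Proof of Lemma 4.* Among the best $(B-q)$-element subsets of $\mathcal M$, choose $O$ to maximize $|O\cap A|$. Suppose there is $m\in O\setminus(A\cup W)$, and take $m'$ from Lemma 1(b). The set $A+m-m'$ avoids $W$, so its value is at most $f(A)$. Hence $O-m+m'$ is also optimal, contradicting the choice of $O$. Therefore $O\subseteq A\cup W$.

Now order the elements of a best $B$-element set greedily. Their marginal gains are nonincreasing, so the first $B-q$ carry at least a fraction $1-q/B$ of its value. Thus $f(O)$ is at least this large, and monotonicity finishes the proof. □

*Proof of Theorem 1.* Rounds with $|\mathcal M^t|\le B$ have no regret, so we consider only the others.

(a) By optimism, a round has regret at most
$$u_t(U,S^t)-u_t(\mu^t,S^t)\le V\max_{m\in S^t}w_m.$$
By Lemma 3, this maximum exceeds $\eta$ in at most $C\ell\eta^{-d-2}$ rounds. With $\epsilon=T^{-1/(d+2)}$, the total regret is at most
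$$VT\epsilon+C\ell V\int_\epsilon^1\eta^{-d-2}\,d\eta\le C\ell\,VT\epsilon.$$

(b) Fix a round. Let $v$ equal $\mu^t$ on $W$ and $U$ elsewhere. By step 2, $\mu^t\le v\le\mu^t+\kappa+q/B$ coordinatewise. Since $v$ agrees with $U$ outside $W$, Lemma 4 applies to $f=u_t(v,\cdot)$ and the set $A$ of step 4. It gives
$$u_t(\mu^t,S^t)\ge u_t(v,S^t)-V(\kappa+q/B)\ge\max_{|S|\le B}u_t(\mu^t,S)-V(\kappa+2q/B).\tag{3}$$

It remains to sum $q_t/B$. Consider the scales $\eta=2^k\kappa<1$ with $k\ge0$, of which there are at most $C\ell$. If $q_t\ge1$, every insured arm has width above $\kappa+(q_t-1)/B$. Assign the round to the scale satisfying
$$\eta\le\kappa+(q_t-1)/B<2\eta.$$
The assigned rounds outside $\mathcal E(\eta)$ have $\sum q_t\le C\ell\eta^{-d-2}$. Each assigned round in $\mathcal E(\eta)$ has $q_t/B\le2\eta+1/B$. Since $d\ge1$,
$$\sum_t\frac{q_t}B\le C\sum_\eta\Big(\frac{\ell\,\eta^{-d-2}}B+\eta^{1-d}\Big)\le C\ell\Big(\frac{\kappa^{-d-2}}B+\kappa^{1-d}\Big)\le C\ell\,T\kappa.$$
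Combining this with (3) proves (b). □

# B Proof of Theorem 2

All lower bounds follow from one reduction, based on the usual grid construction for nonparametric bandits [17].

A *gadget* is a finite arm set with a reward function. It has $h$ arms of type 1, $h$ arms of type 2, and any number of type 0. Its parameters satisfy $0<\epsilon\le a\le1/2$, $\epsilon\le1/4$ and $a_0\in[a-\epsilon,a]$.

For $j\in\{1,2\}$, the quality vector $v^j$ equals $a+\epsilon$ on type $j$, $a$ on type $3-j$, and $a_0$ on type 0. We say that type $j$ is *raised* under $v^j$. The *joint regret* of a set is the sum of its one-round regrets under $v^1$ and $v^2$.

**Lemma 5** (Reduction). *There is $c_0\in(0,1/4]$, depending only on $D,\alpha,L$, with the following property. Suppose that*
$$\epsilon\le c_0\max\Big\{T^{-\frac1d},\ \Big(\frac a{hT}\Big)^{\frac1{d+2}}\Big\},\tag{4}$$
*and that every set the algorithm can select in the gadget has joint regret at least $\Gamma$. Then $R(T)\ge T\Gamma/4$ on some instance satisfying Assumption 1 whose rounds are all copies of the gadget, even under full observation.*

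*Proof of Lemma 5.* For small $c_0$, a grid supplies $2K+1$ points of $\mathcal X$ at mutual distance at least $(2\epsilon/L)^{1/\alpha}$, where $K\ge c_1\epsilon^{-d}$ and $c_1=(L/2)^d/4$. Any values in $[a-\epsilon,a+\epsilon]$ at these points $z$ extend to a function satisfying Assumption 1, namely
$$x\mapsto\min\Big\{1,\ \min_z\big(\mu(z)+L\|x-z\|^\alpha\big)\Big\}.$$

Give one point the value $a_0$ and use it for all type-0 arms. Divide the other points into $K$ pairs. Independently in each pair, give a uniformly random member the value $a+\epsilon$ and the other the value $a$. The rounds cycle through the pairs, placing the arms of types 1 and 2 at the two points of the current pair. Observations are Bernoulli.

Before round $t$, the current pair has been used $n=\lfloor(t-1)/K\rfloor$ times. Condition on the values in all other pairs. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the two possible laws of the history have Kullback–Leibler divergence at most $8hn\epsilon^2/a$.

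If $\epsilon\le c_0T^{-1/d}$, then $K\ge T$ for small $c_0$, so $n=0$. Otherwise (4) bounds the divergence by $8c_0^{d+2}/c_1\le1/2$. In both cases, Pinsker's inequality shows that the two laws $P_1,P_2$ of $S^t$ are within total variation $1/2$. The average regret in round $t$ is therefore at least
$$\frac\Gamma2\sum_S\min\{P_1(S),P_2(S)\}\ge\frac\Gamma4.$$
Sum over $t$, and fix values whose regret is at least the average. □

*Proof of Theorem 2.* Take $a=a_0=1/2$ throughout. We prove (b) and (c) first.

(b) Let $g=\lceil\epsilon B\rceil\le B$. The gadget has $g$ pairs $\mathcal G_i$, each with one arm of type 1 and one of type 2, and a set $\mathcal F$ of $B$ arms of type 0. With an empty maximum equal to zero, put
$$u(v,S)=\frac V{2g}\sum_{i=1}^g\max_{m\in S\cap\mathcal G_i}v_m+\frac V{2B}\sum_{m\in S\cap\mathcal F}v_m.\tag{5}$$
This is a gross substitutes reward of scale $V$. A type-0 arm is worth $\lambda=V/(4B)$, so every $|S|\le B$ satisfies
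$$u(v^j,S)\le\lambda B+\sum_{i=1}^g\Big(\frac V{2g}\max_{m\in S\cap\mathcal G_i}v^j_m-\lambda|S\cap\mathcal G_i|\Big).$$
Equality holds for the set consisting of the $g$ raised arms and $B-g$ arms of type 0. Compared with that set, the $i$-th summand falls short as follows.

- If $S$ has one arm of the pair, the shortfall is $V\epsilon/(2g)$ under one vector and zero under the other.
- If $S$ has both arms, it is $\lambda\ge V\epsilon/(4g)$ under each vector.
- If $S$ has neither, it is $\frac V{2g}(\frac12+\epsilon)-\lambda\ge V\epsilon/(2g)$ under each vector.

Hence we may take $\Gamma=V\epsilon/2$. Since $h=g\le2\max\{1,\epsilon B\}$, condition (4) holds for $\epsilon=c\min\{T^{-1/(d+2)},(BT)^{-1/(d+3)}\}$ with $c$ small. It also holds for $\epsilon=c_0T^{-1/d}$. The larger choice proves (b).

(c) Use (5) with $g=1$, whatever the budget. A maximizer for a positive vector never contains both arms of the pair, because replacing the weaker one by an unused type-0 arm would increase its value. Only the first and third cases above can occur, and neither uses $g\ge\epsilon B$. Thus $\Gamma=V\epsilon/2$ with $h=1$, and we take $\epsilon=c_0(2T)^{-1/(d+2)}$.

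(a) For $B\le3$, the claim follows from (b). For $B\ge4$, take two arms $1,2$ of the respective types and two groups $\mathcal F_1,\mathcal F_2$ of $B$ type-0 arms each. Put
$$u(v,S)=\frac V4\sum_{i=1}^2\Big[1-\big(1-v_i\mathbf 1\{i\in S\}\big)\Big(1-\frac1B\sum_{m\in S\cap\mathcal F_i}v_m\Big)\Big].$$
The marginal gains are nonnegative and nonincreasing. Each bracket lies in $[0,1]$, is nondecreasing in $v$, and is 2-Lipschitz in the maximum norm. So $u$ is a submodular reward of scale $V$.

Under either vector, arm 1 or arm 2 always gains at least $V/16$, and a type-0 arm gains at most $V/(8B)$. It therefore suffices to consider sets consisting of arms 1, 2 and $B-2$ arms of type 0. Under $v^j$, each selected arm of $\mathcal F_j$ is then worth $V\epsilon/(8B)$ less than an arm of the other group. The joint regret is at least $(B-2)V\epsilon/(8B)\ge V\epsilon/16$. Apply Lemma 5 with $h=1$ and $\epsilon=c_0(2T)^{-1/(d+2)}$. □

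# C Proof of Theorem 3

Here $V=G^{1-1/p}B^{1/p}$ and $S_i=S\cap\mathcal G_i$. The main step is a deterministic bound. It charges first-order errors at the price $V/B$ of one slot, even for arms that carry much of the reward.

**Lemma 6** (Stability of Greedy Selection). *Let $|\mathcal M|>B$, let $U$ be positive, and let $S$ be the result of $B$ greedy steps for the reward (2) at $U$. Let $0\le v\le U$ and $\delta=U-v$. For every $s\in[1,p]$ and every $|A|\le B$,*
$$u(v,A)-u(v,S)\le12p\,\frac VB\sum_{m\in S}\frac{\delta_m}{U_m}+8p^2\sum_{i=1}^G\Big(\sum_{m\in S_i}\frac{\delta_m^{s+1}}{U_m}\Big)^{1/s}.$$

*Proof of Lemma 6.* Let $\lambda>0$ be the gain of the last greedy step. Every greedy gain is at least $\lambda$, so $\lambda\le V/B$. At $U$, every unselected arm has marginal gain at most $\lambda$ with respect to $S$. Since $|A|\le|S|$,
$$u(v,A)-u(v,S)\le\sum_i\Phi_i,\qquad\Phi_i=\|v_{A_i}\|_p-\|v_{S_i}\|_p-\lambda(|A_i|-|S_i|).$$
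If $S_i$ is empty, every arm of $\mathcal G_i$ has $U_m\le\lambda$, so $\Phi_i\le0$. Otherwise, put $\phi(z)=z^{1/p}$ and
$$Z=\sum_{m\in S_i}U_m^p,\qquad\pi_m=\frac{U_m^p}Z,\qquad\rho_m=\frac{\delta_m}{U_m},\qquad\theta=1-\frac1Z\sum_{m\in S_i}v_m^p.$$
Bernoulli's inequality gives $\theta\le p\sum_{S_i}\pi_m\rho_m$. We claim that
$$\Phi_i\le12p\lambda\sum_{m\in S_i}\rho_m+8\theta^2\phi(Z).\tag{6}$$

By submodularity, $\|U_{A_i}\|_p\le\phi(Z)+\lambda|A_i\setminus S_i|$. Also $\lambda|S_i|\le\phi(Z)$. Hence $\Phi_i\le2\phi(Z)$, which proves (6) when $\theta>1/2$. Assume now that $\theta\le1/2$.

*Step 1: a threshold quality.* Within a business, greedy selection takes arms in nonincreasing order of $U_m$. Let $y_1$ be the smallest selected value of $U_m^p$. Let $y_0\le y_1$ be the largest unselected value, or zero if there is none. Then
$$\phi(Z+y_0)-\phi(Z)\le\lambda\le\phi(Z)-\phi(Z-y_1).$$
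Let $y$ be the largest number in $[y_0,y_1]$ with $\phi(Z+y)-\phi(Z)\le\lambda$. Either $y=y_1$, or this inequality is an equality and concavity applies. In both cases,
$$\phi(Z+y)-\phi(Z)\le\lambda\le\phi(Z)-\phi(Z-y).\tag{7}$$
In particular $0<y\le Z$. Since $\phi'(2Z)\ge\phi'(Z)/2$, we also have $y\phi'(Z)\le2\lambda$.

*Step 2: raising qualities to the threshold.* Put $\tilde v_m^p=\max\{v_m^p,y\}$ for $m\in\mathcal G_i$, and let $\tilde Z=\sum_{S_i}\tilde v_m^p$. Then $(1-\theta)Z\le\tilde Z\le Z$. For $m\in S_i$ we have $y\le U_m^p$, so
$$\tilde v_m^p-v_m^p\le y\big(1-(v_m/U_m)^p\big)\le py\rho_m.$$
Because $\phi'\le2\phi'(Z)$ on $[Z/2,Z]$,
$$\phi(\tilde Z)-\|v_{S_i}\|_p\le4p\lambda\sum_{m\in S_i}\rho_m.\tag{8}$$

*Step 3: changing the number of arms.* Let $k=|A_i|-|S_i|$. Selected arms have $\tilde v_m^p\ge y$, and unselected arms have $\tilde v_m^p=y$. Therefore $\|v_{A_i}\|_p\le\phi(\tilde Z+ky)$. It remains to bound
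$$E=\phi(\tilde Z+ky)-\phi(\tilde Z)-\lambda k.$$
If $k\le0$, concavity and the right inequality in (7) give $E\le0$.

If $k>0$, put $\gamma(z)=\phi(z+y)-\phi(z)$, which is nonincreasing. The left inequality in (7) gives
$$E\le\sum_{j=0}^{k-1}\big(\gamma(\tilde Z+jy)-\gamma(Z)\big).$$
At most $1+\theta Z/y$ of these terms are positive. Since $|\phi''(z)|\le4\phi'(Z)/Z$ for $z\ge Z/2$, each is at most $4\theta y\phi'(Z)$. Thus
$$E\le4\theta y\phi'(Z)+4\theta^2Z\phi'(Z)\le8\lambda\theta+4\theta^2\phi(Z).$$
Adding (8) and using $\theta\le p\sum_{S_i}\rho_m$ proves (6).

*Step 4: the second-order term.* Since $\sum\pi_m\rho_m\le1$ and $(s+1)/s\le2$, Jensen's inequality gives
$$\Big(\sum\pi_m\rho_m\Big)^2\le\Big(\sum\pi_m\rho_m\Big)^{\frac{s+1}s}\le\Big(\sum\pi_m\rho_m^{s+1}\Big)^{1/s}.$$
Moreover $\phi(Z)^s\pi_m\le U_m^s$, because $s\le p$ and $U_m\le\phi(Z)$. Hence
$$\theta^2\phi(Z)\le p^2\Big(\sum_{m\in S_i}\delta_m^{s+1}/U_m\Big)^{1/s}.$$
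Substitute this in (6) and sum over $i$. □

*Proof of Theorem 3, upper bound.* Let $\epsilon=\max\{(BT)^{-1/(d+2)},T^{-1/d}\}$, so that $VT\epsilon\le H$. Consider the scales $\eta=2^k\epsilon<1$ with $k\ge0$, and put
$$\epsilon_t=\max\big(\{\epsilon\}\cup\{2\eta:\ t\in\mathcal E(\eta)\}\big).$$
By Lemma 3,
$$\sum_t\epsilon_t\le T\epsilon+C\sum_\eta\eta^{1-d}\le C\ell\,T\epsilon.$$

In a round with more than $B$ arms, put $v_m=\mu^t_m$ if $w_m>\epsilon_t$, and $v_m=U_m$ otherwise. Then $\mu^t\le v\le\mu^t+\epsilon_t$ and $v\le U$. The regret of the round is therefore at most $V\epsilon_t$ plus the bound in Lemma 6.

If $\delta_m>0$, then $\delta_m\le w_m\in(\eta,2\eta]$ for some scale $\eta$. Since $2\eta\ge w_m>\epsilon_t$, the round lies outside $\mathcal E(\eta)$. Lemma 3 thus gives, for $1\le\beta\le d+2$,
$$\Sigma_\beta:=\sum_t\sum_{m\in S^t}\frac{\delta_m^\beta}{U_m}\le C\ell\sum_\eta\eta^{\beta-d-2}.$$
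In particular, $\Sigma_1\le C\ell\epsilon^{-d-1}\le C\ell BT\epsilon$. The first terms in Lemma 6 therefore sum to at most $C\ell VT\epsilon$.

Take $s=\min\{p,d+1\}$. By Hölder's inequality over rounds and businesses, the second terms sum to at most $C(GT)^{1-1/s}\Sigma_{s+1}^{1/s}$.

- If $p<d+1$, then $\Sigma_{p+1}\le C\ell\epsilon^{p-d-1}\le C\ell BT\epsilon^p$. The sum is at most $C\ell VT\epsilon$.
- If $p\ge d+1$, then $\Sigma_{d+2}\le C\ell^2$. Since $d\ge1$, the sum is at most $C\ell(GT)^{d/(d+1)}$.

In both cases $R(T)\le C\ell H$. □

*Proof of Theorem 3, lower bound.* We apply Lemma 5 to two gadgets.

*The first two terms of $H$.* Give each business $\lceil B/G\rceil$ arms of each of the types 1 and 2, so that $h\le2B$. Let $a=1/2$ and $\bar a=a+\epsilon$. Let $V'$ be the maximum of $\sum_in_i^{1/p}$ over nonnegative integers with sum at most $B$. A balanced allocation attains it, so $V'\ge V/2$, and the optimum under either vector is $\bar aV'$.

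By concavity within each business, every $|S|\le B$ satisfies
$$u(v^1,S)+u(v^2,S)\le2V'\Big(\frac{a^p+\bar a^p}2\Big)^{1/p}\le2V'\bar a\Big(1-\frac\epsilon{2\bar a}\Big)^{1/p}\le2V'\Big(\bar a-\frac\epsilon{2p}\Big).$$
Thus we may take $\Gamma=V\epsilon/(2p)$. The choice $\epsilon=c_0\max\{T^{-1/d},(4BT)^{-1/(d+2)}\}$ gives the first two terms, up to a constant.

*The third term of $H$.* If $p=1$, or if $B/G$ is at most a constant depending on $p$, the third term is at most $C$ times the first. So assume that $p>1$ and that $B/G$ is large.

Let $g=\lfloor G/2\rfloor$ and $n=B/g$. Give $g$ businesses one arm of type 1 each, and give $g$ other businesses one arm of type 2 each. Add $B$ arms of type 0 to each of these businesses. Put $a=\epsilon$ and $a_0=\epsilon n^{-1/p}$.

Under either vector, suppose that $S$ spends a fraction $x$ of the budget on type-0 arms in the businesses without a raised arm. By concavity, its reward is at most $g\epsilon F(x)$, where
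$$F(x)=(1+x)^{1/p}+(2^p+1-x)^{1/p}.$$
The function $F$ is strictly increasing on $[0,1]$. For every $S$, one of the two vectors has $x\le1/2$.

On the other hand, consider the set with all $2g$ arms of types 1 and 2, together with $\lfloor n\rfloor-2$ type-0 arms in each of the $g$ nonempty businesses without a raised arm. It is feasible and earns at least $g\epsilon(F(1)-3/n)$. For large $B/G$ we may therefore take
$$\Gamma=g\epsilon\big(F(1)-F(1/2)-3/n\big)\ge cG\epsilon.$$
Since $h=g$ and $a=\epsilon$, condition (4) holds for $\epsilon=c_0^2(GT)^{-1/(d+1)}$. Lemma 5 gives $R(T)\ge c(GT)^{d/(d+1)}$. The larger of the two lower bounds is at least $cH$. □
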